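# No strongly polynomial certificates from linear redundance and dominance reasoning in integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound for the proof system for mixed-integer programs of van Doornmalen, Eifler, Gleixner, and Hojny (2023). All of its rules are allowed, including redundance, dominance, branching trees, and new variables. As in its proposed realization, witnesses are affine, and side conditions are established by linear reasoning and integer splits. We count every integer as one symbol. For each $n$ there is an infeasible integer program with $2n+2$ variables and $6n+4$ inequalities all of whose certificates have length greater than $2^n$. Complete enumeration matches this up to a constant factor. The bound is unconditional, and exponential bounds follow for optimality certificates and for a single knapsack equation. The instances have very large coefficients, so the bound is exponential in the dimension but not in the bit size. The proof constructs a substitute for the integers in which the instance is feasible, yet bounded integer programs still attain their optimum.

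## 1 Introduction

This paper concerns the length of certificates for mixed-integer programs (MIPs). An infeasible linear program has a Farkas certificate with one number per row, however large its coefficients are. In fixed dimension, infeasible integer programs likewise have cutting plane proofs whose number of cuts does not depend on the coefficients [6]. Call a family of certificates *strongly polynomial* if their length, with each integer counted as one symbol, is polynomial in the numbers of variables and constraints.

Van Doornmalen, Eifler, Gleixner, and Hojny [8] extended the MIP certificates of [5] by the redundance and dominance rules of Bogaerts et al. [2]. Over general integer variables, dominance is a form of induction whose cost does not depend on the size of the numbers. For example, suppose that $x$ is bounded and that an integer variable $y$ is constrained only by $y\le x$. One dominance step with witness $y\mapsto y+1$ then forces $y=\lfloor x\rfloor$, for all values of $x$ at once. One may therefore ask whether this system always has strongly polynomial certificates. We show that it does not, and that on some instances it cannot improve on complete enumeration.

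Superpolynomial lower bounds are known for cutting planes [18] and for branch-and-bound with general disjunctions [7, 9]. Hirsch and Sluch [12] recently obtained one for dag-like resolution over cutting planes without Boolean bounds on the variables. None of these systems may introduce variables or discard feasible solutions. With those abilities, the binary system of [2] with linear orders is already equivalent to the quantified system $G_1$, and so simulates extended resolution [13]. Alekseev [1] handles an extension rule for polynomial calculus, but his bound concerns the bit size of the numbers. Unit-cost lower bounds for computing a gcd [16] do not carry over to certificates, since Bézout coefficients certify a gcd. We know of no earlier superpolynomial lower bound for the full system of [8].

Our bound is incomparable with those of [7, 9, 12, 18]. It covers much stronger rules, but our instances have more than $2^n$ bits. They form an explicit family with a parameter $t$, and the proof does not say how large $t$ must be.

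The strategy is as follows. The infeasibility of our instance rests on $2^n$ roundings whose results become algebraically independent as $t\to\infty$. A short certificate must miss one of them. We replace that rounding by a wrong one and complete it to a group of *pseudo-integers* for which every rule remains sound. The difficulty lies in the dominance rule, which requires optimization problems over the pseudo-integers to have solutions.

Several ingredients have precedents. Transcendence degree is a classical tool for lower bounds [4]. Krajíček [14] connected cutting planes with discretely ordered modules, and Glivický and Pudlák [10] studied such modules with induction. Adjoining a generic integer part goes back to Wilkie's models of open induction [20]. We combine these ideas with semistability of lattices [11], the usual representation of an exact functor by a tower of covers, and a recursion in the style of Lenstra [15].

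Sec. 2 defines certificates and states the lower bound. Sec. 3 derives it from the existence of pseudo-integers, which are constructed in Sec. 4. Sec. 5 gives an outlook, and three proofs are deferred to the appendix.

## 2 Certificates, Length, and Hard Instances

A *formula* is a Boolean combination of atoms $\ell(x)\le0$ and $\ell(x)\in\mathbb Z$, where $\ell$ is a rational affine function. This includes the inequalities, implications, and integrality restrictions of [8, Sec. 4].

A *configuration* $(\mathcal C,\mathcal D,g,z,\mathcal T,\epsilon)$ consists of finite sets $\mathcal C$ and $\mathcal D$ of core and derived formulas, a rational affine objective $g$, a bound $z\in\mathbb Q\cup\{\infty\}$, a finite rooted tree $\mathcal T$, and a rational $\epsilon>0$. Each node $v$ carries a list $\sigma_v$ of signed variables and a set $B_v$, which is a rational halfspace or the whole space. At the root it is the whole space. We use four of the consistency conditions of [8], with their original numbers:

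- **(T3)** Every solution of $\mathcal C$ lies in $B_w$ for some child $w$ of each inner node.
- **(T5)** The list of a node is a prefix of the lists of its children.
- **(T6)** Every entry of $\sigma_v(x)$ is bounded above on the solutions of $\mathcal C$.
- **(T7)** Distinct children $w,w'$ of $v$ satisfy $\sigma_v(B_w)\cap\sigma_v(B_{w'})=\emptyset$.

Thus every solution of $\mathcal C$ determines a path from the root to a leaf. Let $v$ be the deepest node common to the paths of $x'$ and $x$. We write $x'\succ x$ if $\sigma_v(x')\ne\sigma_v(x)$ and the first differing entry is larger for $x'$ by at least $\epsilon$. We write $x'\succeq x$ if $x'\succ x$ or $\sigma_v(x')=\sigma_v(x)$. Both relations are formulas without integrality atoms, obtained by distinguishing the possible pairs of leaves.

In the abstract system of [8], side conditions are semantic, and a single implicational step refutes any infeasible MIP. A notion of length must therefore include their verification. The following definition is our formalization of the verification described in [8, Sec. 4].

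**Definition 1.** The *integrality axioms* are the following formulas, for rational affine $\ell,\ell'$ and integers $p,p'$:

- **(I1)** $1\in\mathbb Z$;
- **(I2)** $\ell\in\mathbb Z\wedge\ell'\in\mathbb Z\Rightarrow p\ell+p'\ell'\in\mathbb Z$;
- **(I3)** $\ell\in\mathbb Z\Rightarrow\ell\le0\vee\ell\ge1$.

A *justification* of a formula $\Phi$ is a finite list of integrality axioms whose conjunction implies $\Phi$ at every real point, whichever subset of $\mathbb R$ is read in place of $\mathbb Z$.

Aggregation, linear programming, and case distinctions on the atoms are thus free of charge, even if exponentially many cases occur. A split disjunction on $d$ variables takes $O(d)$ axioms. So does a Chvátal–Gomory rounding, or the integrality of an integer combination of integer variables. Rounded values count as part of the certificate, even if a verifier could compute them.

**Definition 2.** A *certificate* starts with the constraints of the MIP as $\mathcal C$, its objective $f$ as $g$, $\mathcal D=\emptyset$, $z=\infty$, $\epsilon=1$, and a one-node tree with an empty list. It applies the rules below until $\mathcal D$ contains the false formula. Witnesses $\omega$ are rational affine maps, and each required implication comes with a justification.

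1. *Implicational derivation and resolution* add $C$ to $\mathcal D$ if $\mathcal C\wedge\mathcal D\wedge(g<z)\Rightarrow C$.
2. *Redundance* adds $C$ to $\mathcal D$ if, whenever $x$ satisfies $\mathcal C\wedge\mathcal D\wedge\neg C$, the point $\omega(x)$ satisfies $\mathcal C\wedge\mathcal D\wedge C$, $\omega(x)\succeq x$, and $g(\omega(x))\le g(x)$.
3. *Dominance* adds $C$ to $\mathcal D$ if, under the same premise, $\omega(x)$ satisfies $\mathcal C$, $\omega(x)\succ x$, and $g(\omega(x))\le g(x)$.
4. *Objective updates* lower $z$ to the value of a given solution of $\mathcal C$, or replace $g$ by $g'$ if $\mathcal C\Rightarrow g=g'$.
5. *Transfer* moves a formula from $\mathcal D$ to $\mathcal C$.
6. *Deletion* removes derived formulas, or a core formula implied by the other core formulas. If all lists $\sigma_v$ are empty, it may also remove a core formula that redundance can rederive.
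7. *Tree exchange* installs a new consistent tree if $\mathcal D=\emptyset$. Condition (T3) and explicit bounds for (T6) must be justified.
8. *Epsilon shrinkage* lowers $\epsilon$, and *dimension extension* adds a variable.

The *length* is the number of symbols, including the initial configuration and all justifications. Affine functions are written sparsely, and each variable, numerator, and denominator is one symbol.

A certificate proves infeasibility if its final bound is $z=\infty$. Otherwise it proves that $z$ is the optimal value [8].

*The instances.* Let $n\ge1$, $N=2^n$, and $t\ge4$ be integers, and put
$$\delta_j=t^{t^j}\quad(0\le j<N),\qquad b=t^{t^N},\qquad A=\sum_{j=0}^{N-1}\delta_jb^{N-1-j},\qquad U=b^{N-1}.$$
The program $\mathrm{IP}(n,t)$ has objective $0$, integer variables $u_1,\dots,u_n,x_0,\dots,x_n,y$, and the following constraints for $i=1,\dots,n$:
$$
\begin{gathered}
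x_0=A,\qquad 0\le u_i\le1,\\
|x_i-x_{i-1}|\le AUu_i,\qquad |x_i-b^{2^{i-1}}x_{i-1}|\le AU(1-u_i),\\
U\le 3x_n-3Uy\le 2U .
\end{gathered}
$$
These are $6n+4$ linear inequalities with at most three variables each.

If $u$ is the binary expansion of $j$, then the first two lines have a unique solution $x$. It is integral and has $x_n=Ab^j$. Since $\delta_i\le b/4$ for all $i$,
$$y_j\le \frac{Ab^j}{U}<y_j+\frac13,\qquad\text{where } y_j=\sum_{i\le j}\delta_ib^{j-i}.\tag{1}$$
The last line says $\frac13\le x_n/U-y\le\frac23$, which forces $0<y_j-y<1$. Hence $\mathrm{IP}(n,t)$ is infeasible. Splitting on every $u_i$ and every $y_j-y$ gives a certificate of length $O(2^n)$ with $2^n+O(n)$ distinct integers. Our main result is that this is optimal.

**Theorem 1.** *Fix $n,L\ge1$. For all sufficiently large $t$, every certificate for $\mathrm{IP}(n,t)$ of length at most $L$ contains more than $2^n$ distinct integers. In particular, for all sufficiently large $t$, every certificate has length greater than $2^n$.*

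**Corollary 1.**

*(a) Thm. 1 remains true if $x_0,\dots,x_n$ are continuous, which leaves $n$ binary variables and one general integer variable.*

*(b) For every $n$, there is a feasible integer program with $2n+3$ variables and $6n+6$ inequalities whose optimality certificates all have length greater than $2^n$.*

*(c) For every $n$, there is an infeasible equation with positive integer coefficients in $8n+7$ nonnegative integer variables whose certificates all have length at least $2^n-1$.*

## 3 Soundness for Pseudo-Integers

Let ${}^*\mathbb R$ be an ultrapower of $\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$, and let ${}^*\mathbb Z$ be its integers. By Łoś's theorem, first-order statements about $(\mathbb R,+,\cdot,<,\mathbb Z)$ *transfer* to it. Dimensions and numbers of constraints are always ordinary natural numbers.

For $\alpha,\beta\ge0$, write $\alpha\lesssim\beta$ if $\alpha\le q\beta$ for some $q\in\mathbb N$, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. A number $\alpha$ is *limited* if $|\alpha|\lesssim1$, and *infinitesimal* if $|\alpha|\gtrsim1$ fails. Every limited number is infinitesimally close to a unique real number, its *standard part*.

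**Theorem 2.** *Let $K\subseteq{}^*\mathbb R$ be a field generated by finitely many elements of ${}^*\mathbb Z$, and let $a\in K$ satisfy $\lfloor a\rfloor\notin K$. There are a $K$-vector space $V$ with $K\subseteq V\subseteq{}^*\mathbb R$ and an additive subgroup $M\subseteq V$ with the following properties.*

- **(M1)** *We have $1\in M$, no element of $M$ lies strictly between $0$ and $1$, and $pM\subseteq M$ for all $p\in K\cap{}^*\mathbb Z$.*
- **(M2)** *Some $y\in M$ satisfies $\frac13<a-y<\frac23$.*
- **(M3)** *Let $X\subseteq V^d$ be a nonempty set defined by a Boolean combination of conditions $\alpha^Tx+\beta\le0$ and $\alpha^Tx+\beta\in M$, with $\alpha\in K^d$ and $\beta\in V$. Let $c\in K^d$ and $0<\epsilon\in K$. If $c^Tx$ is bounded above on $X$ by an element of $V$, then some $x\in X$ satisfies $c^Tx'<c^Tx+\epsilon$ for all $x'\in X$.*

The elements of $M$ are the pseudo-integers. A *pseudo-solution* of a formula with coefficients in $K$ is a point of $V^d$ that satisfies it when $M$ is read in place of $\mathbb Z$.

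The *shape* of a certificate is what remains when its numerators and denominators are blanked out. A sequence of certificates of one shape defines a *hypercertificate*, which has that shape and has its integers in ${}^*\mathbb Z$.

**Proposition 1.** *Suppose that all integers of a hypercertificate lie in $K$, that its final bound is $z$, and that $V,M$ satisfy (M1) and (M3). Then no pseudo-solution $x$ of its initial constraints has $f(x)<z$.*

*Proof.* A justification only needs to be checked against the finitely many truth assignments to its integrality atoms, subject to atoms with equal values receiving equal truth values. This is a first-order condition on the coefficients, so it transfers. The integrality axioms hold for $M$ by (M1). Hence every justified formula holds throughout $V^d$ with $M$ in place of $\mathbb Z$. Condition (T7) also transfers, and witnesses map $V^d$ into itself.

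Suppose that a pseudo-solution has value $\hat z<z$. For each configuration, let $X$ be the set of pseudo-solutions of $\mathcal C$ with $g\le\hat z$. Interpret $\succ$ and $\succeq$ using the smallest $\epsilon$ of the hypercertificate, which only enlarges both relations. Call $x\in X$ *maximal* if no $x'\in X$ has $x'\succ x$. We show by induction that
$$\text{some maximal }x\in X\text{ satisfies }\mathcal D.\tag{2}$$
This holds initially and is impossible at the end.

Condition (T3) holds on $X$ when a tree is installed. Apart from new coordinates, $X$ can grow only through the last form of deletion. In that case all lists are empty, so every point is maximal until the next tree exchange. We may therefore use (T3) whenever maximality is at issue.

*Dominance.* If $x$ violated $C$, then $\omega(x)\in X$ and $\omega(x)\succ x$. So $x$ satisfies $C$.

*Redundance.* If $x$ violates $C$, then $x'=\omega(x)\in X$ satisfies $\mathcal D\wedge C$ and $x'\succeq x$. Maximality gives $\sigma_v(x')=\sigma_v(x)$ at the deepest common node $v$. By (T3) and (T7), $v$ is a leaf. By (T5), every point compares with $x'$ as it does with $x$. So $x'$ is maximal.

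*Tree exchange.* Here $\mathcal D=\emptyset$, so any maximal point will do. Start at the root with $Y=X$. At a node $v$, take the entries of $\sigma_v$ not yet treated, in order. For each, (T6) and (M3) give a value attained on $Y$ that no point of $Y$ exceeds by $\epsilon$ or more. Restrict $Y$ to the points with this value. The new set again has the form required in (M3).

Once $\sigma_v$ is constant on $Y$, (T3) and (T7) place $Y$ in a single child, where we continue. At a leaf, choose any $x\in Y$. If $x'\succ x$ for some $x'\in X$, then $x'$ still belonged to $Y$ when their first differing entry was treated. This contradicts the choice of that entry's value.

*Remaining rules.* We keep $x$, appending a zero under dimension extension. It satisfies each formula added by rule 1, because $g(x)\le\hat z$ is below every bound in the hypercertificate. Transfer shrinks $X$ but retains $x$. The other steps either leave $X$ unchanged or are deletions under empty lists. ∎

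*Proof of Thm. 1.* Suppose that for infinitely many $t$ there is a certificate of length at most $L$ with at most $N=2^n$ distinct integers. Infinitely many of them have the same shape. They define a hypercertificate for $\mathrm{IP}(n,t)$ with $t$ unlimited. The field $K$ generated by its integers has transcendence degree at most $N$ over $\mathbb Q$, and it contains $A$ and $b$.

The $N+1$ numbers $\delta_0,\dots,\delta_{N-1},b$ are algebraically independent. Indeed, distinct monomials in them are distinct powers of $t$, so one term dominates in every nonzero rational polynomial. Since $\delta_0=y_0$ and $\delta_j=y_j-by_{j-1}$, some $y_j$ lies outside $K$.

By (1), Thm. 2 applies to $a=Ab^j/U$. Let $u$ be the binary expansion of $j$. The corresponding $x_i$ lie in $K\cap{}^*\mathbb Z\subseteq M$. With $y$ from (M2), we obtain a pseudo-solution of $\mathrm{IP}(n,t)$. The final bound is $\infty$, so this contradicts Prop. 1. The second assertion is the case $L=2^n$. ∎

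## 4 Construction of the Pseudo-Integers

We now prove Thm. 2. Fix a countable elementary substructure $\Omega\supseteq K$ of $({}^*\mathbb R,+,\cdot,<,{}^*\mathbb Z)$. It is a real closed field. The standard parts of its limited elements form a countable field $k\subseteq\mathbb R$.

Let $R=\{p/q:p\in{}^*\mathbb Z,\ 0<q\in\mathbb N\}$. Division with remainder gives $R={}^*\mathbb Z+\mathbb Q$, and every limited element of $R$ is rational.

### 4.1 Critical Spaces

A *space* is a quotient $E=F_1/F_0$, where $F_0\subseteq F_1\subseteq{}^*\mathbb R^d$ are spanned by vectors in $K^d$. Its lattice $\Lambda_E$ is the image of $F_1\cap{}^*\mathbb Z^d$. Since $K\subseteq{}^*\mathbb Q$, transfer shows that $\Lambda_E$ is generated over ${}^*\mathbb Z$ by a basis of $E$. This basis can be chosen over $\Omega$.

*Subspaces of a space are always defined over $K$, and norms are always Euclidean norms defined over $\Omega$.* Subspaces, quotients, and direct sums carry the induced lattices and norms. Write $\det E\in\Omega$ for the covolume of $\Lambda_E$, with $\det0=1$. Then $\det E=\det F\cdot\det(E/F)$ for every subspace $F$.

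**Definition 3.** A normed space $E$ is *critical* if $\det E\asymp1$ and $\det F\gtrsim1$ for all subspaces $F$. A linear map $\phi\colon E\to E'$ defined over $K$ is *integral* if $\phi(\Lambda_E)\subseteq\Lambda_{E'}$. It is *admissible* if $q\phi$ is integral for some positive $q\in\mathbb N$. A *morphism* is an admissible map of limited operator norm between critical spaces.

The lattice of a critical space may contain infinitesimal vectors, but no subspace defined over $K$ reveals this through its covolume. The pseudo-integers will form a well-proportioned lattice in every critical space.

Every space has a critical norm, obtained by declaring a lattice basis orthonormal. We write $\mathbf 1$ for ${}^*\mathbb R$ with the absolute value. If $E$ is critical and $\det F\asymp1$, then $F$ and $E/F$ are critical by the product formula.

**Lemma 1.** *(a) If $F$ and $E/F$ are critical, then so is $E$.*

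*(b) The kernel and image of a morphism $\phi\colon E\to E'$ are critical. The inverse of the induced bijection $E/\ker\phi\to\operatorname{im}\phi$ is a morphism.*

Thus the critical spaces form an abelian category, and $\operatorname{Hom}(E,E')$ is a $\mathbb Q$-vector space. A nonzero critical space is *simple* if its only critical subspaces are $0$ and itself. A nonzero morphism between simple spaces is an isomorphism.

The *reduction* $\bar E$ of a normed space consists of its limited vectors modulo the infinitesimal ones. An orthonormal basis over $\Omega$ identifies it with $\mathbb R^{\dim E}$. A morphism $\phi$ induces a map $\bar\phi$ whose matrix has entries in $k$. By Lem. 1, reduction preserves exact sequences.

A limited vector $\xi\in E$ is *generic* if no nonzero homogeneous polynomial over $k$ vanishes at $\bar\xi$. In that case, every linear map $\lambda$ over $\Omega$ from $E$ to a normed space satisfies
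$$\|\lambda(\xi)\|\asymp\|\lambda\|.\tag{3}$$
To see this for $\lambda\ne0$, divide $\lambda$ by its largest matrix entry and take standard parts.

Generic vectors lift to generic vectors along surjective morphisms. Take a limited preimage and add a real combination of an orthonormal basis of the kernel. Since $k$ is countable, the new coordinates can be made algebraically independent over $k$ and the old coordinates.

**Lemma 2.** *Let $W$ be simple. There are $m\ge1$ and $\tau\in\Lambda_{W^m}$ such that, for every generic $\xi\in W^m$, evaluation at $\bar\xi$ and at $\tau$ gives bijections*
$$\operatorname{Hom}(W^m,W)\otimes_{\mathbb Q}\mathbb R\to\bar W,\qquad\operatorname{Hom}(W^m,W)\otimes_{\mathbb Q}R\to\mathbb Q\Lambda_W .$$

### 4.2 The Group of Pseudo-Integers

We build a tower $\Pi_0\leftarrow\Pi_1\leftarrow\cdots$ of surjective morphisms. It carries generic vectors $\xi_i\in\Pi_i$ and vectors $\tau_i\in\mathbb Q\Lambda_{\Pi_i}$, each mapping to its predecessor. The $\xi_i$ will determine where the pseudo-integers lie. The $\tau_i$ will determine which rational multiples count as integral.

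Start with $\Pi_0=\mathbf 1$ and $\xi_0=\tau_0=1$. Let $\Pi_1={}^*\mathbb R^2$ with
$$\|(v_0,v_1)\|^2=v_0^2+(v_1-av_0)^2,\qquad\xi_1=(1,a-h),\qquad\tau_1=(1,0),$$
where $h\in(\frac13,\frac23)$ is a real number transcendental over $k$. The first coordinate maps $\Pi_1$ onto $\Pi_0$ with kernel $\mathbf 1$, so $\Pi_1$ is critical. The vector $\xi_1$ has orthonormal coordinates $(1,-h)$ and is therefore generic.

No morphism is a right inverse of $\Pi_1\to\Pi_0$. Such a morphism would send $1$ to $(1,p)$ with $p\in K\cap R$ and $p-a$ limited. Then $p-\lfloor a\rfloor$ would be rational, giving $\lfloor a\rfloor\in K$. This is the only use of the hypothesis on $a$.

We identify a map $\lambda$ on $\Pi_i$ with its compositions with the tower maps, and write $\lambda(\xi)$ and $\lambda(\tau)$ without an index. For critical $E$, put $H(E)=\bigcup_i\operatorname{Hom}(\Pi_i,E)$.

**Lemma 3.** *The tower can be continued so that:*

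- **(H1)** *Every surjective morphism $E\to E'$ induces a surjection $H(E)\to H(E')$.*
- **(H2)** *For every critical $E$, evaluation at $\bar\xi$ and at $\tau$ gives bijections $H(E)\otimes_{\mathbb Q}\mathbb R\to\bar E$ and $H(E)\otimes_{\mathbb Q}R\to\mathbb Q\Lambda_E$.*

*Proof.* Suppose that a surjective morphism $\Pi'\to\Pi$ has simple kernel $W$ and no right inverse. Then every morphism $\psi$ from $\Pi'$ to a simple space factors through $\Pi$. Otherwise $\psi|_W$ would be an isomorphism, so $\ker\psi$ would map bijectively to $\Pi$, and Lem. 1 would supply a right inverse. This observation applies in particular to $\Pi_1\to\Pi_0$.

Declare the isomorphism class of $\mathbf 1$ *treated*. We extend the current top space $\Pi$ by performing two kinds of task.

*Treating a simple space $W$.* If its class is untreated, take $m$ and $\tau$ from Lem. 2 and pass to $\Pi\oplus W^m$. Append $\tau$ to the current $\tau_i$, and lift $\xi_i$ generically.

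*Lifting a morphism.* We are given $\phi\colon\Pi_i\to E'$ on an existing level, and a surjective morphism $E\to E'$ with simple kernel. The fibre product $\Pi'=\Pi\times_{E'}E$ is critical by Lem. 1. It maps onto $\Pi$ with the same simple kernel. If this map has a right inverse, then $\phi$ already lifts to $\Pi\to E$. Otherwise pass to $\Pi'$, where $\phi$ lifts. Choose a generic lift of the current $\xi$ and any lift of the current $\tau$ in $\mathbb Q\Lambda_{\Pi'}$.

There are only countably many normed spaces and morphisms. We can therefore schedule the tasks so that each is eventually performed. This gives (H1) for simple kernels. Every surjection is an isomorphism or a composition of such maps, so (H1) holds in general.

For simple $W$, the initial observation shows that $\operatorname{Hom}(\Pi,W)$ is zero until the class of $W$ is treated, and never changes afterwards. So (H2) holds for simple spaces by Lem. 2, and for $\mathbf 1$ because $\operatorname{Hom}(\mathbf 1,\mathbf 1)=\mathbb Q$. The functors $H(E)$, $\bar E$, and $\mathbb Q\Lambda_E$ are exact. Induction on the dimension and the five lemma give (H2) for all $E$. ∎

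For any space $E$, independently of a norm, define the groups
$$
\begin{aligned}
\mathcal V(E)&=\{\lambda(\xi):\lambda\colon\Pi_i\to E\text{ linear over }\Omega,\ i\ge0\},\\
\mathcal M(E)&=\{\phi(\xi):\phi\colon\Pi_i\to E\text{ admissible},\ \phi(\tau)\in\Lambda_E,\ i\ge0\}.
\end{aligned}
$$
Put $V=\mathcal V({}^*\mathbb R)$ and $M=\mathcal M({}^*\mathbb R)$. Then $\mathcal V({}^*\mathbb R^d)=V^d$ and $\mathcal M({}^*\mathbb R^d)=M^d$. Linear maps over $\Omega$ preserve $\mathcal V$, and integral maps preserve $\mathcal M$.

By (3), the map $\lambda$ is determined by $\lambda(\xi)$, and every positive element of $V$ is $\asymp$ to an element of $\Omega$. Applying (3) to the composition with $E\to E/F$ also gives
$$\mathcal V(E)\cap F=\mathcal V(F),\qquad\mathcal M(E)\cap F=\mathcal M(F).$$

**Lemma 4.** *(a) If $E$ is critical, reduction maps the limited points of $\mathcal M(E)$ bijectively onto a full-rank lattice $L_E\subseteq\bar E$. Moreover, $\mathbb QL_E=\{\bar\phi(\bar\xi):\phi\in H(E)\}$.*

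*(b) Let $\pi\colon E\to E/F$ be a quotient map, and give $F$ any critical norm. If $v\in\mathcal V(E)$ and $\pi(v)\in\mathcal M(E/F)$, then there is $x\in\mathcal M(E)$ such that $x-v$ is a limited vector of $F$.*

*Proof.* (a) By (3), the limited points are the $\phi(\xi)$ with $\phi\in H(E)$ and $\phi(\tau)\in\Lambda_E$. Let $(\phi_j)$ be a basis of $H(E)$, and put $\Lambda'=\sum_j{}^*\mathbb Z\,\phi_j(\tau)$. By (H2), $q\Lambda'\subseteq\Lambda_E\subseteq q^{-1}\Lambda'$ for some positive $q\in\mathbb N$. So the relevant $\phi$ form a group between $q\sum_j\mathbb Z\phi_j$ and $q^{-1}\sum_j\mathbb Z\phi_j$. The first bijection in (H2) finishes the proof.

(b) Write $v=\lambda(\xi)$ and $\pi(v)=\psi(\xi)$ on a common level $\Pi_i$, with $\psi$ admissible and $\psi(\tau)\in\Lambda_{E/F}$. Then $\pi\lambda=\psi$ by (3). Consider the space
$$E'=\{(w,x)\in\Pi_i\oplus E:\psi(w)=\pi(x)\},\qquad\|(w,x)\|^2=\|w\|^2+\|x-\lambda(w)\|_F^2 .$$
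It contains $0\oplus F$, and the quotient is isometric to $\Pi_i$. The lattice of the quotient lies between $q\Lambda_{\Pi_i}$ and $\Lambda_{\Pi_i}$, where $q\psi$ is integral. Hence the quotient is critical, and so is $E'$.

By (H1), the identity of $\Pi_i$ lifts to $H(E')$. The second component $\phi$ of this lift is admissible and satisfies $\pi\phi=\psi$, and $\phi(\xi)-v$ is limited in $F$. Also $\phi(\tau)\in\Lambda_E+\mathbb Q\Lambda_F$.

Scale a basis of $H(F)$ so that its values at $\tau$ lie in $\Lambda_F$. Then (H2) and $R={}^*\mathbb Z+\mathbb Q$ give $\mathbb Q\Lambda_F=\Lambda_F+\{\chi(\tau):\chi\in H(F)\}$. Thus $(\phi-\chi)(\tau)\in\Lambda_E$ for some $\chi\in H(F)$. Take $x=(\phi-\chi)(\xi)$. ∎

*Proof of (M1) and (M2).* The space $H(\mathbf 1)$ consists of the rational multiples of the identity of $\Pi_0$. So the limited elements of $M$ are exactly the ordinary integers. Multiplication by $p\in K\cap{}^*\mathbb Z$ is integral and therefore preserves $M$. The second coordinate of $\Pi_1$ shows that $a-h\in M$. ∎

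By Lem. 4(b) with $E=F=\mathbf 1$, every $v\in V$ is at limited distance from $M$. Hence it has a *pseudo-floor* $m\in M$ with $m\le v<m+1$.

### 4.3 Optimization over the Pseudo-Integers

It remains to prove (M3). Call a normed space $F$ *dense* if every point of $\mathcal V(F)$ is infinitesimally close to a point of $\mathcal M(F)$. The next lemma takes the place of the flatness theorem.

**Lemma 5.** *Let $E\ne0$ be a normed space.*

*(a) If $\det E\gtrsim1$, then the points of $\mathcal M(E)$ in a ball of limited radius lie in finitely many cosets of a proper subspace.*

*(b) If some subspace has infinitesimal covolume, then $E$ has a nonzero dense subspace.*

*(c) Let $F$ be a dense subspace with quotient map $\pi$. For $v\in\mathcal V(E)$ and $w\in\mathcal M(E/F)$, there is $x\in\mathcal M(E)$ with $\|x-v\|\le\|w-\pi(v)\|$ up to an infinitesimal. In particular, if $F$ and $F'/F$ are dense, then so is $F'$.*

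*Proof.* (a) Choose a nonzero quotient $G$ of least dimension with $\det G\gtrsim1$. Multiply its norm by the limited factor $(\det G)^{-1/\dim G}$. Now $\det G=1$ and all quotients of $G$ have limited covolume, so $G$ is critical. The image of the ball still has limited radius. By Lem. 4(a), it contains finitely many points of $\mathcal M(G)$.

(b) Choose such a subspace $F$ of least dimension. Multiplying its norm by the unlimited factor $(\det F)^{-1/\dim F}$ makes it critical. By Lem. 4(b), every point of $\mathcal V(F)$ is then at limited distance from $\mathcal M(F)$. In the original norm this distance is infinitesimal.

(c) By Lem. 4(b), applied with any critical norm on $F$, we have $w=\pi(x_0)$ for some $x_0\in\mathcal M(E)$. The orthogonal projection of $v-x_0$ to $F$ lies in $\mathcal V(F)$. Add to $x_0$ a point of $\mathcal M(F)$ infinitesimally close to this projection. ∎

We also need to know that the lattices $L_G$ have no accidental rational directions. Here we use the full strength of genericity.

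**Lemma 6.** *Let $G$ be critical, and let $Z\subseteq\bar G$ be a real linear subspace defined over $k$. If $Z\not\subseteq\bar G_1$ for every proper critical subspace $G_1$ of $G$, then $L_G+Z$ is topologically dense in $\bar G$.*

*Proof.* By Kronecker's theorem, the closure of $L_G+Z$ is $L_G+Z'$, where $Z'$ is the smallest real subspace that contains $Z$ and is spanned by vectors of $L_G$. Choose morphisms $\phi_1,\dots,\phi_m\colon\Pi_i\to G$ such that the $\bar\phi_j(\bar\xi_i)$ form a basis of $Z'$.

For each $\zeta$ in a basis of $Z$ over $k$, the expression
$$\bar\phi_1(w)\wedge\dots\wedge\bar\phi_m(w)\wedge\zeta$$
is a homogeneous polynomial map of $w\in\bar\Pi_i$, defined over $k$. It vanishes at $\bar\xi_i$, and hence identically.

Take $\chi\in H(\Pi_i)$ and put $w=\bar\xi_i+s\bar\chi(\bar\xi)$ for a small rational $s>0$. The vectors $\bar\phi_j(w)$ are independent and lie in $\mathbb QL_G$. Their span contains $Z$, so it contains $Z'$, and by dimension it equals $Z'$. Thus $\bar\phi_j(\bar\chi(\bar\xi))\in Z'$. By (H2), the vectors $\bar\chi(\bar\xi)$ span $\bar\Pi_i$. Therefore $\bar\phi_j(\bar\Pi_i)\subseteq Z'$ for all $j$.

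The image $G_1$ of $(\phi_1,\dots,\phi_m)\colon\Pi_i^m\to G$ is critical and satisfies $\bar G_1=Z'\supseteq Z$. By hypothesis $G_1=G$, and so $Z'=\bar G$. ∎

**Proposition 2.** *Let $E$ be a space. Let $P\subseteq E$ be given by finitely many inequalities $\alpha(x)\le\beta$ or $\alpha(x)<\beta$, with $\alpha$ linear over $K$ and $\beta\in V$. Suppose that $P$ is bounded by an element of ${}^*\mathbb R$ and that $X=P\cap\mathcal M(E)$ is nonempty. Then every linear form $c$ over $K$ attains its maximum on $X$.*

*Proof.* We use induction on $\dim E$, the case $E=0$ being trivial. Suppose that there is no maximum. Then
$$\text{no nonempty set }X\cap\{c\ge\gamma\}\text{ lies in finitely many cosets of proper subspaces.}\tag{4}$$
Otherwise we could translate each coset that meets $X$ by one of its points in $X$ and apply the induction hypothesis.

*Step 1: Caps.* Let $P'$ be the polytope obtained by making all inequalities weak. Its vertices lie in $\mathcal V(E)$, and its interior lies in $P$. Among the values of $c$ at the vertices, let $\gamma^-$ be the largest with $X\cap\{c\ge\gamma^-\}\ne\emptyset$. As there is no maximum on $X$, there is a next larger vertex value $\gamma^+$. Put
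$$Q=P'\cap\{\gamma^-\le c\le\gamma^+\},\qquad S=P'\cap\{c=\gamma^+\}.$$
By (4), $Q$ has no nontrivial implicit equality, so it is full-dimensional. All its vertices lie on the two bounding hyperplanes. Hence, for $s\in\Omega$ with $0<s\le1$,
$$Q_s:=Q\cap\{c\ge\gamma^+-s(\gamma^+-\gamma^-)\}=(1-s)S+sQ .$$
Call $s$ *occupied* if $Q_s$ meets $X$. The value $s=1$ is occupied.

*Step 2: Norms.* Write $Q$ as $\{\alpha_j\le\beta_j,\ j=1,\dots,m\}$. Let $w_j\in V$ be the largest slack of the $j$th inequality on $Q$. Let $o_1$ be the average of $m$ vertices attaining these slacks. With $Y=\{x:|\alpha_j(x)|\le w_j\text{ for all }j\}$, we have $o_1+Y/m\subseteq Q\subseteq o_1+Y$. The same construction applies to $S$.

Replace each nonzero $w_j$ by an element of $\Omega$ of the same order, and replace the maximum by a Euclidean sum. We obtain points $o_0,o_1\in\mathcal V(E)$, centred ellipsoids $\mathcal E_0,\mathcal E_1$ over $\Omega$, and a positive $\kappa\in\mathbb N$ with
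$$o_0+\mathcal E_0\subseteq S\subseteq o_0+\kappa\mathcal E_0,\qquad o_1+\mathcal E_1\subseteq Q\subseteq o_1+\kappa\mathcal E_1 .$$
Here $\mathcal E_1$ is full-dimensional, $\mathcal E_0$ is not, and $\mathcal E_0\subseteq\kappa\mathcal E_1$.

Let $h_0,h_1$ be their support functions. Let $\|\cdot\|_s$ be the norm whose unit ball $\mathcal E(s)$ has support function $(h_0^2+s^2h_1^2)^{1/2}$. We have
$$\mathcal E(s)\subseteq\mathcal E_0+s\mathcal E_1\subseteq2\mathcal E(s),\qquad\mathcal E_0+s\mathcal E_1\subseteq(\kappa+1)\big((1-s)\mathcal E_0+s\mathcal E_1\big).$$
With $o_s=(1-s)o_0+so_1\in\mathcal V(E)$ and $\rho=1/(\kappa+1)$, it follows that
$$o_s+\rho\,\mathcal E(s)\subseteq Q_s\subseteq o_s+2\kappa\,\mathcal E(s).\tag{5}$$
Write $\det_s$ for covolumes in this norm. By (4), (5), and Lem. 5(a),
$$\text{if }s\text{ is occupied, then }\det\nolimits_sG\text{ is infinitesimal for every nonzero quotient }G\text{ of }E.\tag{6}$$

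For a quotient $G$ of dimension $r\ge1$, diagonalize $h_0^2$ and $h_1^2$ simultaneously on its dual. This gives coordinates over $\Omega$ in which
$$\|x\|_s^2=\sum_{j=1}^r\frac{x_j^2}{\eta_j^2+s^2},\qquad\det\nolimits_sG=\nu\prod_{j=1}^r(\eta_j^2+s^2)^{-1/2}.\tag{7}$$
The numbers $\nu>0$ and $0\le\eta_1\le\dots\le\eta_r\le\kappa$ lie in $\Omega$ and do not depend on $s$. For $G=E$ we have $\eta_1=0$. So $\det_sE\ge1$ for some $s$, and this $s$ is unoccupied by (6).

*Step 3: The threshold.* Choose an unoccupied $s_0$ and a subspace $F$ that is dense for $\|\cdot\|_{s_0}$, with $\dim F$ as large as possible over all such pairs. By (5), $F\ne E$. Let $\pi\colon E\to G=E/F$ be the quotient map, and use (7) for this $G$.

For $s\ge s_0$, the subspace $F$ remains dense. If such an $s$ is unoccupied, then no subspace of $G$ has infinitesimal covolume, by Lem. 5(b), (c) and the choice of $F$. Together with (6), this shows that $s\ge s_0$ is occupied exactly when $\det_sG$ is infinitesimal.

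Put $s'=\max\{s_0,\eta_1/\kappa\}$. By (7), $\det_{s'}G\asymp\det_{s_0}G\gtrsim1$, whereas $\det_1G$ is infinitesimal. Since $\Omega$ is real closed, there is $s_1\in[s',1]$ in $\Omega$ with $\det_{s_1}G\asymp1$. This $s_1$ is unoccupied, so $G$ is critical for $\|\cdot\|_{s_1}$. Since $\eta_1\lesssim s_1$, formula (7) yields
$$s\in[s_1,1]\text{ is occupied}\iff s/s_1\text{ is unlimited}.\tag{8}$$
In particular, $1/s_1$ is unlimited.

*Step 4: The contradiction.* Equip $G$ with $\|\cdot\|_{s_1}$, and let $e_1,\dots,e_r$ be the unit vectors along the axes in (7). Put $J=\{j:\eta_j\lesssim s_1\}$, and let $Z\subseteq\bar G$ be spanned by the $\bar e_j$ with $j\in J$.

Suppose first that $Z\subseteq\bar G_1$ for a proper critical subspace $G_1$. Then $\operatorname{dist}(e_j,G_1)$ is an infinitesimal element of $\Omega$ for each $j\in J$. Choose an unlimited $\theta\in\Omega$ with
$$\theta s_1\le1,\qquad\theta s_1\le\eta_j\ \ (j\notin J),\qquad\theta\operatorname{dist}(e_j,G_1)\le1\ \ (j\in J).$$
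This is possible because these conditions impose finitely many unlimited upper bounds in $\Omega$.

For $s=\theta s_1$, the unit ball of $\|\cdot\|_s$ in $G$ has semi-axes $\theta_je_j$, with $\theta_j\le\theta$ for $j\in J$ and $\theta_j\le\sqrt2$ otherwise. Its image in $G/G_1$ therefore has limited radius in $\|\cdot\|_{s_1}$. Hence $\det_s(G/G_1)\gtrsim\det_{s_1}(G/G_1)\asymp1$. But $s$ is occupied by (8), contradicting (6).

So Lem. 6 applies. By compactness of $\bar G/L_G$, there is a real $r_0>0$ such that every point of $\bar G$ is within $\rho/4$ of $L_G+\{\zeta\in Z:\|\zeta\|\le r_0\}$. By (7), we can choose $q\in\mathbb N$ so large that $s=qs_1$ satisfies $\|e_j\|_s\le\rho/(4r_0)$ for all $j\in J$.

By Lem. 4(b), some point of $\mathcal M(G)$ is at limited distance from $\pi(o_s)$. Adding a suitable limited point of $\mathcal M(G)$, we obtain $w\in\mathcal M(G)$ with
$$w-\pi(o_s)=v+v',\qquad v\in\operatorname{span}\{e_j:j\in J\},\quad\|v\|_{s_1}\le r_0,\quad\|v'\|_{s_1}\le\rho/2 .$$
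Thus $\|w-\pi(o_s)\|_s\le3\rho/4$. Lem. 5(c) gives $x\in\mathcal M(E)$ with $\|x-o_s\|_s<\rho$. By (5), $x$ lies in the interior of $Q_s$, and so in $X$. Hence $qs_1$ is occupied, contradicting (8). ∎

*Proof of (M3).* Let
$$Y=\{m\in M:\epsilon m\le c^Tx\text{ for some }x\in X\}.$$
This set is nonempty and bounded above in $V$. It suffices to show that it has a largest element $m$. For a corresponding $x$, every $x'\in X$ then satisfies $c^Tx'<\epsilon(m+1)\le c^Tx+\epsilon$.

For each atom $\ell(x)\in M$, introduce a variable $m_\ell\in M$ with $m_\ell\le\ell(x)<m_\ell+1$, and replace the atom by $\ell(x)=m_\ell$. Pass to disjunctive normal form and eliminate $x$ by Fourier–Motzkin elimination, which is valid in the ordered $K$-vector space $V$. This expresses $Y$ as a finite union of sets of first coordinates of sets $P\cap M^l$. Each $P$ is as in Prop. 2, except that it may be unbounded. Fix one with $P\cap M^l\ne\emptyset$, and let $P'$ be its weak version.

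The recession cone of $P'$ has generators $r_1,\dots,r_p\in K^l$. Since $K$ is generated by elements of ${}^*\mathbb Z$, we may scale them to have entries in $K\cap{}^*\mathbb Z$. Their first coordinates are nonpositive, because $Y$ is bounded above and $M$ is cofinal in $V$.

Every minimal face of $P'$ contains a point of $V^l$. By the Minkowski–Weyl theorem, there is thus $\beta\in V$ such that each $x\in P\cap M^l$ can be written as
$$x=x^0+\sum_j\lambda_jr_j,\qquad x^0\in P',\quad\|x^0\|_\infty\le\beta,\quad\lambda\ge0.$$
These conditions form a linear system over $K$ with right-hand side in $V$, so $\lambda$ can be chosen in $V^p$.

Using pseudo-floors, subtract from each $\lambda_j\ge2$ an element of $M$ that brings it into $[1,2)$. The resulting point lies in $M^l$, and its first coordinate has not decreased. It also lies in $P$: the set of positive $\lambda_j$ is unchanged, so strict inequalities stay strict. We may therefore intersect $P$ with a fixed box with bounds in $V$ and apply Prop. 2. This proves (M3) and completes the proof of Thm. 2. ∎

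## 5 Outlook

The lower bound is a property of the linear rules and cannot be obtained just by counting instances. By the Davis–Putnam–Robinson–Matiyasevich theorem [17], the codes of infeasible MIPs form a Diophantine set. Infeasibility can therefore be witnessed by a constant number of integers if the verifier may evaluate a fixed nonlinear polynomial.

The authors of [8] propose to generalize the lists $\sigma_v$. The proof of Prop. 1 is unchanged if their entries are arbitrary rational affine functions, with repetitions allowed, so this extension does not avoid Thm. 1. We make no claim about their other proposals, namely non-lexicographic orders and trees that grow while $\mathcal D\ne\emptyset$.

Two limitations remain. The compactness argument gives no explicit threshold for $t$. The method also gives nothing for binary programs, whose pseudo-solutions are ordinary solutions.

## A Technical Proofs

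### Proof of Lem. 1 (Critical Spaces)

Let $\psi\colon G\to G'$ be an admissible bijection of normed spaces. Write $\operatorname{Jac}\psi$ for its absolute determinant in orthonormal bases, and $\iota(\psi)$ for its absolute determinant in lattice bases. Then
$$\operatorname{Jac}\psi\cdot\det G=\iota(\psi)\cdot\det G'.\tag{9}$$
The number $\iota(\psi)$ is a positive element of $R$, so $\iota(\psi)\gtrsim1$.

(a) We have $\det E=\det F\cdot\det(E/F)\asymp1$. For a subspace $F'$, the natural bijection $F'/(F'\cap F)\to(F'+F)/F$ is integral and has norm at most $1$. By (9),
$$\det F'\gtrsim\det(F'\cap F)\cdot\det\big((F'+F)/F\big)\gtrsim1 .$$

(b) Apply (9) to $\psi\colon E/\ker\phi\to\operatorname{im}\phi$. Both factors on the left are $\lesssim1$, and both on the right are $\gtrsim1$. So all four are $\asymp1$. Hence the kernel and image have covolume $\asymp1$ and are critical. Moreover, $\iota(\psi)$ is limited and thus rational. Cramer's rule in lattice bases shows that $\psi^{-1}$ is admissible. In orthonormal bases it shows that $\psi^{-1}$ has limited norm. ∎

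### Proof of Lem. 2 (Simple Spaces)

Let $r=\dim W$. By Lem. 1, $\Delta=\operatorname{Hom}(W,W)$ is a division algebra over $\mathbb Q$. The trace of any $\phi\in\Delta$ is a limited element of $R$, so it is rational. The pairing $\operatorname{tr}(\phi\psi)$ is nondegenerate, since $\operatorname{tr}(\phi\phi^{-1})=r$. Any finite $\mathbb Q$-independent family in $\Delta$ therefore has a dual family, and so is independent over ${}^*\mathbb R$. Thus $\dim_{\mathbb Q}\Delta\le r^2$.

Take a basis $1,\phi_2,\dots,\phi_l$ of $\Delta$. For a sufficiently divisible positive $q\in\mathbb N$, the group $\mathcal O=\mathbb Z+\sum_j\mathbb Zq\phi_j$ is a ring of integral maps. It is a $\mathbb Z$-order in $\Delta$.

The Jordan–Zassenhaus theorem [19, §26] states that a $\mathbb Z$-order in a finite-dimensional semisimple $\mathbb Q$-algebra has only finitely many representations by integer $r\times r$ matrices, up to conjugation in $GL_r(\mathbb Z)$. For fixed $\mathcal O$ and $r$, the assertion that every representation is conjugate to one on this finite list is first-order. By transfer, $\Lambda_W$ has a basis in which $\mathcal O$ acts by ordinary integer matrices.

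The $\mathbb Q$-span $T$ of this basis is a vector space over $\Delta$, and $T\otimes_{\mathbb Q}R=\mathbb Q\Lambda_W$. Choose a $\Delta$-basis $\tau^1,\dots,\tau^m$ of $T$ inside $\Lambda_W$, and put $\tau=(\tau^1,\dots,\tau^m)$. Evaluation at $\tau$ maps $\operatorname{Hom}(W^m,W)=\Delta^m$ bijectively onto $T$. This gives the second bijection.

The modules $\bar W$ and $T\otimes_{\mathbb Q}\mathbb R$ over the semisimple algebra $\Delta\otimes_{\mathbb Q}\mathbb R$ have the same traces, so they are isomorphic. Let $\psi_1,\dots,\psi_r$ be a $\mathbb Q$-basis of $\operatorname{Hom}(W^m,W)$. The determinant of the vectors $\bar\psi_1(w),\dots,\bar\psi_r(w)$ is then nonzero for some $w\in\bar W^m$. It is a homogeneous polynomial in $w$ over $k$, so it is nonzero at $\bar\xi$ for every generic $\xi$. This gives the first bijection. ∎

### Proof of Cor. 1 (Variants)

(a) The infeasibility argument uses only the integrality of $u$ and $y$. The pseudo-solution in the proof of Thm. 1 remains one.

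(b) Add a binary variable $w$, replace the lower bound $U$ in the last constraint by $U(1-w)$, and minimize $w$. By (1), the optimal value is $1$. The pseudo-solution extends by $w=0$, so Prop. 1 gives the same contradiction with $z=1$.

(c) We use the standard aggregation of equations, see [3]. Require all variables of $\mathrm{IP}(n,t)$ to be nonnegative, and add a nonnegative integer slack to each of its $m=6n+4$ inequalities. This gives equations $r_i(v)=0$ for $0\le i<m$, with coefficients and constant terms of absolute value at most $AU$.

Put $\Gamma=(16n+12)AU$ and $\Theta=(\Gamma+1)^2$. Add one more nonnegative integer variable, and let $r_m(v)=\sum_jv_j-\Gamma$, where the sum runs over all $8n+7$ variables. The required equation is
$$\sum_{i=0}^m\Theta^ir_i(v)=0.$$
Its coefficients are positive, since the term with $i=m$ dominates.

Let $v$ be a nonnegative integer solution. For $i<m$ we have $|r_i|\le\Gamma(|r_m|+\Gamma+1)$. If $r_m\ne0$, this is at most $(\Theta-1)|r_m|$, and the lower terms cannot cancel $\Theta^mr_m$. So $r_m=0$. Then $|r_i|<\Theta$ for all $i$, and hence all $r_i$ vanish. This contradicts the infeasibility of $\mathrm{IP}(n,t)$.

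Suppose that certificates of length at most $2^n-2$ exist for infinitely many $t$. Repeat the proof of Thm. 1, adjoining $A$ and $b$ to $K$. The transcendence degree is still at most $2^n$, so we again obtain a pseudo-solution of $\mathrm{IP}(n,t)$. Its $8n+6$ coordinates and slacks lie in $M\cap[0,2AU]$, so their sum is at most $\Gamma$. It therefore extends to a pseudo-solution of the equation, contradicting Prop. 1. ∎
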